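\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\score}{\operatorname{score}}
\newcommand{\mpers}{\operatorname{mp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\VR}{\mathcal{R}}

\title{Matching Bounds for the Effect of PCA\\ on the Conditional Periodicity Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional periodicity score of Krishnamoorthy and Thompson measures the most persistent loop in a sliding window embedding of a time series in $\mathbb{R}^{M+1}$. We determine, up to an absolute constant, how much the score can change when the embedding is projected, without renormalization, onto its top $K$ principal components. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the centered Gram matrix of all windows. Suppose that the score omits the first and last $D-1$ lags of the record, where $1\le D\le M+1$. We prove that the change is at most $\sqrt{8\Lambda}$, where $\Lambda=\frac1D\sum_{i\le D}\min(\lambda_i,\lambda_{K+1})$. For every $M$, $K$, $D$ and every prescribed upper bound on the spectrum, we construct a periodic time series that attains the resulting order. Consequently, for $K=2$ and $D=M+1$, the constant in the previous bound improves to order $M^{-1/4}$ and no further. We also give embeddings on the unit sphere, from records of a few periods, whose score drops by at least $0.16$ while the explained variance tends to $100\%$. When $D=M+1$, doubling the number of components removes this obstruction.
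\end{abstract}

\noindent\textbf{Keywords:} sliding windows, persistent homology, PCA, lower bounds

\section{Introduction}

Periodicity in a time series can be read from the shape of its windows. Given a series $f_1$, a dimension $M$ and a lag $\tau$, the sliding window embedding consists of the points
\[ x_t=\big(f_1(t),f_1(t+\tau),\dots,f_1(t+M\tau)\big),\qquad t\in T. \]
A repeating pattern makes these points trace a loop, and Perea and Harer \cite{PH} proposed the lifetime of that loop as a measure of periodicity. Krishnamoorthy and Thompson \cite{KT} take the lag from the dominant frequency $w_2$ of a second series $f_2$, namely $\tau=1/(w_2(M+1))$. The longest lifetime divided by $\sqrt3$ is their conditional periodicity score $\score(f_1|f_2)$. Averaging it with $\score(f_2|f_1)$ gives a measure of similarity.

Since $M$ may be large, they also consider the score $\score_\phi$ obtained after projection $\phi$ onto the top $K$ principal components. They prove \cite[Section 6.4]{KT} that
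\begin{equation}\label{eq:KT}
|\score(f_1|f_2)-\score_\phi(f_1|f_2)|\le\sqrt{\tfrac83}\,\Big(\sum_{i>K}\lambda_i^2\Big)^{1/4},
\end{equation}
where the $\lambda_i$ are the eigenvalues of the centered Gram matrix of the windows. This paper asks how far \eqref{eq:KT} can be improved.

\section{Limitations}

Inequality \eqref{eq:KT} holds for every point cloud. It makes no use of the fact that $x_t$ and $x_{t+\tau}$ share all but one of their entries. In a general cloud, almost all of the discarded variance can sit on a single point. In a time series, a sample away from the ends of the record appears in $M+1$ windows, so one may hope that the discarded variance is spread out.

The issue matters because the $\lambda_i$ are sums over all $P$ windows. If the variances $\lambda_i/P$ stay fixed, the right side of \eqref{eq:KT} grows like $\sqrt P$. The inequality is interpreted in \cite{KT} as saying that a projection which retains most of the variance nearly retains the score. Uniformly in $P$, that conclusion would need the discarded variance to be spread out. We show that it does spread, but only up to a factor $K$, and that the score detects this factor.

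\section{Related Work}

The argument for \eqref{eq:KT} follows May, Krishnamoorthy and Gambill \cite[Corollary 3.10]{MKG}, who bound the bottleneck distance between the diagrams of a cloud and its projection by $\sqrt2(\sum_{i>K}\lambda_i^2)^{1/4}$. Kim, Kim and Rinaldo \cite{KKR} analyze PCA of delay embeddings. Their bounds take as input the largest distance of a point from a low-dimensional signal, together with the smallest eigenvalue of that signal. Balitskiy, Coskunuzer and M\'emoli \cite{BCM} bound lifetimes by Kolmogorov widths, which also measure a largest distance from a subspace. Here we derive such uniform control from the eigenvalues alone. We know of no earlier eigenvalue bound for the score that uses the overlap of windows, and of no matching lower bound.

Our upper bound combines two existing ideas. The first is that translation invariance turns average bounds into pointwise bounds at interior points, as in the work of Borwein and Erd\'elyi \cite{BE}. Related leverage score bounds are known for exponential sums and for Fourier and Vandermonde matrices \cite{EMM,ELMM,KMS}. The second is the ridge leverage score and its trace bound \cite{AM,CMM}. We apply them to the windows of an arbitrary series. Our two topological tools are standard: interleavings \cite{CDO}, and the winding number argument familiar from Rips complexes of the circle \cite{AA}.

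\section{Contributions and Organization}

We fit PCA on all windows and compute the score on the windows at least $D-1$ lags from both ends of the record, where $1\le D\le M+1$. The case $D=1$ is the setting of \eqref{eq:KT}. Our main result is that, over all time series whose eigenvalues satisfy $\lambda_i\le\mu_i$ for a given nonincreasing sequence $\mu$, the largest possible change in the score has order
\[ \Big(\frac1D\sum_{i=1}^D\min(\mu_i,\mu_{K+1})\Big)^{1/2}. \]
The implied constants are absolute. The upper bound is Theorem \ref{thm:upper}, and the constructions that match it give Theorem \ref{thm:lower}. Hence no bound that depends only on $M$, $K$, $D$ and the eigenvalues, and is nondecreasing in each eigenvalue, can beat ours by more than a constant factor.

We deduce that the best constant in \eqref{eq:KT} has order $\min\{1,(K+\sqrt D)/D\}^{1/2}$ (Corollary \ref{cor:constant}). For $D=M+1$ we also find the optimal dependence on $K$ in a bound by unexplained variance (Corollary \ref{cor:variance}).

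Section \ref{sec:def} contains the definitions and Section \ref{sec:theory} the proofs. Section \ref{sec:examples} gives concrete signals, and Section \ref{sec:discussion} lists what remains open.

\section{Definitions}\label{sec:def}

\subsection{Persistent Homology}

Homology is taken over an arbitrary fixed field.

\begin{definition}[Maximum Persistence]
For a finite family $X$ of points in Euclidean space, $\VR_\epsilon(X)$ is the complex of subfamilies of diameter at most $\epsilon$. We write $\mpers(X)$ for the length of the longest bar of $H_1(\VR_\epsilon(X))$. Equivalently, it is the supremum of $e-b$ over all $b\le e$ for which $H_1(\VR_b(X))\to H_1(\VR_e(X))$ is nonzero, and it is $0$ if there are none.
\end{definition}

Repeated points do not affect $\mpers(X)$. We index by diameter, so that the unit circle has lifetime $\sqrt3$. Indexing by radius would halve every score.

\subsection{The Score Under Projection}

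Fix $M\ge1$, $\tau>0$, a set $T$ of $P$ times, and integers $1\le K\le M$ and $1\le D\le M+1$. We write $f$ for $f_1$. The reference series enters only through $\tau$. Only finitely many values of $f$ are used, so we assume no regularity, and our sequences can be extended to smooth functions.

\begin{definition}[Principal Components]
Let $\bar x$ be the mean of the $x_t$, and let $\lambda_1\ge\dots\ge\lambda_{M+1}$ be the eigenvalues of
\[ S=\sum_{t\in T}(x_t-\bar x)(x_t-\bar x)^\top. \]
Let $\phi$ be the orthogonal projection onto the span of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_K$.
\end{definition}

The matrix $S$ has the same nonzero eigenvalues as the centered Gram matrix. If $\lambda_K=\lambda_{K+1}$, our upper and lower bounds hold for every choice of $\phi$.

\begin{definition}[Projection Error at Depth $D$]
Let $T_D=\{t: t+j\tau\in T\text{ for all integers }|j|<D\}$, which we assume is nonempty, and let $X_D=(x_t)_{t\in T_D}$. Define
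\[ \score^D(f_1|f_2)=\frac{\mpers(X_D)}{\sqrt3},\qquad \score^D_\phi(f_1|f_2)=\frac{\mpers(\phi X_D)}{\sqrt3},\qquad \Delta_D=\big|\score^D-\score^D_\phi\big|. \]
\end{definition}

The left side of \eqref{eq:KT} is $\Delta_1$. If every window recurs at a time in $T_D$, then $\Delta_D=\Delta_1$. This happens for any periodic sequence observed for long enough.

\begin{definition}[Clipped Mean]
For $\mu_1\ge\dots\ge\mu_{M+1}\ge0$, let
\[ \Lambda_D(\mu)=\frac1D\sum_{i=1}^D\min(\mu_i,\mu_{K+1}). \]
\end{definition}

\section{Theoretical Results}\label{sec:theory}

\subsection{Two Topological Tools}

\begin{lemma}[Comparison]\label{lem:compare}
Let $X,X'$ have the same index set, with pairwise distances satisfying $d'\le d\le d'+\delta$. Then $|\mpers(X)-\mpers(X')|\le\delta$.
\end{lemma}

\begin{proof}
The complexes satisfy $\VR_\epsilon\subseteq\VR'_\epsilon\subseteq\VR_{\epsilon+\delta}$. If $e-b\ge\delta$, then $\VR_b\subseteq\VR_e$ factors through $\VR'_b\subseteq\VR'_{e-\delta}$, and $\VR'_b\subseteq\VR'_e$ factors through $\VR_{b+\delta}\subseteq\VR_e$.
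\end{proof}

\begin{lemma}[Winding]\label{lem:wind}
Let $X$ be indexed by $\mathbb{Z}/n$, and let $b<e$. Suppose that consecutive points are at distance at most $b$, and that points whose indices have cyclic distance at least $n/3$ are at distance at least $e$. Then $\mpers(X)\ge e-b$.
\end{lemma}

\begin{proof}
Let $b\le\epsilon<e$ and use the indices $0,\dots,n-1$. Each edge $(s,t)$ of $\VR_\epsilon$ has a unique integer $\delta(s,t)\equiv t-s \pmod n$ with $|\delta(s,t)|<n/3$. The sum of $\delta$ around a triangle is a multiple of $n$ of absolute value less than $n$, so it vanishes. Hence $(\delta(s,t)-(t-s))/n$ is an integer cocycle. It takes the value $1$ on the cycle $0,1,\dots,n-1,0$, which lies in $\VR_b$.
\end{proof}

\subsection{Stability Under Dimension Reduction}

We first show that no interior window lies far from the principal subspace.

\begin{lemma}[A Uniform Bound on the Residual]\label{lem:residual}
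For every $t\in T_D$ we have $\norm{(I-\phi)(x_t-\bar x)}^2\le6\Lambda_D(\lambda)$.
\end{lemma}

\begin{proof}
Write $\gamma=\lambda_{K+1}$, $\Lambda=\Lambda_D(\lambda)$, $v=(I-\phi)(x_t-\bar x)$ and $r=\norm v$. Since $v$ lies in the span of the discarded eigenvectors,
\begin{equation}\label{eq:energy}
\sum_{s\in T}\langle x_s-\bar x,v\rangle^2=v^\top Sv\le\gamma r^2 .
\end{equation}
The term $s=t$ equals $r^4$, so we may assume that $r>0$ and $\gamma>0$.

For $0\le b<D$, let $Z_b$ be the matrix whose row $a$ is $x_{t+(b-a)\tau}$, for $0\le a<D$. Its rows are windows at $D$ distinct times of $T$, and row $b$ is $x_t$. Its columns are $z_b,\dots,z_{b+M}$, where $z_k=(f(t+(k-a)\tau))_{0\le a<D}$ does not depend on $b$. Let $\Pi=I-\frac1D\mathbf{1}\mathbf{1}^\top$, and set
\[ G_b=\Pi Z_bZ_b^\top\Pi=\sum_{k=b}^{b+M}(\Pi z_k)(\Pi z_k)^\top,\qquad G=G_0+G_{D-1}. \]
Because $D-1\le M$, every column of $Z_b$ occurs in $Z_0$ or $Z_{D-1}$. Therefore $G_b\preceq G$ for all $b$.

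The matrix $\Pi Z_b=\Pi(Z_b-\mathbf{1}\bar x^\top)$ arises from the centered data matrix by selecting rows and applying a projection. So the $i$th largest eigenvalue of $G_b$ is at most $\lambda_i$. Put $A=G(G+\gamma I)^{-1}$. Since $(G+\gamma I)^{-1}\preceq(G_b+\gamma I)^{-1}$ and $\gamma g/(g+\gamma)\le\min(g,\gamma)$ for $g\ge0$,
\[ \gamma\tr A\le\gamma\tr\big(G_0(G_0+\gamma I)^{-1}\big)+\gamma\tr\big(G_{D-1}(G_{D-1}+\gamma I)^{-1}\big)\le2D\Lambda. \]
We may therefore choose $b$ with $\gamma A_{bb}\le2\Lambda$.

Let $y=(Z_b-\mathbf{1}\bar x^\top)v$. Then $\langle e_b,y\rangle=r^2$ and $\Pi y=\Pi Z_bv$, and \eqref{eq:energy} gives $\norm y^2\le\gamma r^2$. Split $e_b=p+p'$, where
\[ p=(I-\Pi)e_b+\Pi Ae_b,\qquad p'=\Pi(I-A)e_b. \]
By the Cauchy--Schwarz inequality and $G_b\preceq G$,
\begin{align*}
\langle p,y\rangle^2&\le\gamma r^2\big(1/D+e_b^\top A^2e_b\big),\\
\langle p',y\rangle^2&=\langle Z_b^\top\Pi(I-A)e_b,v\rangle^2\le r^2\,e_b^\top(I-A)G(I-A)e_b .
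\end{align*}
Diagonalizing $G$ shows that $\gamma A^2+(I-A)G(I-A)=\gamma A$. Thus
\[ r^4\le2\langle p,y\rangle^2+2\langle p',y\rangle^2\le2r^2(\gamma/D+\gamma A_{bb}). \]
Finally $\gamma=\min(\lambda_1,\gamma)\le D\Lambda$, and so $r^2\le6\Lambda$.
\end{proof}

\begin{theorem}[Stability of the Score at Depth $D$]\label{thm:upper}
For every series $f$, lag $\tau$ and finite set $T$, and all $1\le K\le M$ and $1\le D\le M+1$ with $T_D\neq\emptyset$,
\[ \Delta_D\le\min\Big\{\sqrt{\tfrac23\lambda_{K+1}},\ \sqrt{8\Lambda_D(\lambda)}\Big\}. \]
\end{theorem}

\begin{proof}
Let $s\ne t$ lie in $T_D$ and put $w=(I-\phi)(x_s-x_t)$. Projection does not increase $\norm{x_s-x_t}$, and decreases it by at most $\norm w$. Lemma \ref{lem:residual} gives $\norm w^2\le24\Lambda_D(\lambda)$. Also
\[ \norm w^4=\big(\langle x_s-\bar x,w\rangle-\langle x_t-\bar x,w\rangle\big)^2\le2w^\top Sw\le2\lambda_{K+1}\norm w^2. \]
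Apply Lemma \ref{lem:compare} and divide by $\sqrt3$.
\end{proof}

By the triangle inequality, the bi-conditional score at depth $D$ changes by at most the average of the bounds for its two embeddings.

\subsection{A Matching Lower Bound}

\begin{theorem}[Optimality of the Clipped Mean]\label{thm:lower}
Let $1\le K\le M$ and $1\le D\le M+1$, and let $\mu_1\ge\dots\ge\mu_{M+1}\ge0$ with $\mu_{K+1}>0$. There are a periodic sequence $f$ and an interval $T$ of integers such that, with lag $\tau=1$,
\[ \lambda_i\le\mu_i\ \text{ for all }i,\qquad\text{and}\qquad\Delta_D=\Delta_1\ge10^{-6}\sqrt{\Lambda_D(\mu)}. \]
\end{theorem}

We use one construction in which a single component is discarded, and another in which a long tail is discarded. Both satisfy $f(t+n)=\sigma f(t)$ for some $n\le M+1$ and $\sigma=\pm1$, which allows the following coordinates.

For $0\le j<n$, let $q_j$ count the $i\in\{0,\dots,M\}$ with $i\equiv j\pmod n$. The $q_j$ are nonincreasing and lie in $\{q,q+1\}$, where $q=q_{n-1}=\lfloor(M+1)/n\rfloor\ge1$. The vectors $g_j=\sum_{k\ge0,\ j+kn\le M}\sigma^ke_{j+kn}$ are orthogonal, with $\norm{g_j}^2=q_j$, and $x_t=\sum_jf(t+j)g_j$. In the orthonormal basis $g_j/\sqrt{q_j}$ of their span,
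\begin{equation}\label{eq:fold}
x_t=Wu_t,\qquad W=\operatorname{diag}(\sqrt{q_0},\dots,\sqrt{q_{n-1}}),\qquad u_t=(f(t),\dots,f(t+n-1)).
\end{equation}
Since $S$ vanishes on the orthogonal complement, we work in $\mathbb{R}^n$.

\begin{proposition}[Discarding One Component]\label{prop:one}
For all $M,K,D$ as above and all $\gamma>0$, there are a periodic sequence and an interval $T$ with $P\le6(M+1)$ such that $S$ has rank at most $K+1$, $\lambda_1\le\gamma$, and
\[ \Delta_D=\Delta_1\ge\frac1{150}\sqrt{\gamma\min\{1,(K+1)/D\}}. \]
\end{proposition}

\begin{proof}
Let $n=K+1$, $\sigma=-1$ and $m=1+\lceil D/n\rceil$. Let $T^0=\{1-n,\dots,2mn-n\}$. We take $T$ to be $T^0$ with at most its first two elements removed. Then $P\le2mn\le4n+2D\le6(M+1)$. Also $T_D$ contains at least $2mn-2D\ge2n$ consecutive integers, which is a full period, so $\Delta_D=\Delta_1$.

In each case below, the vectors $u_t$ over a full period form an orthonormal basis together with its negatives. Hence
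\begin{equation}\label{eq:frame}
\sum_{t\in T^0}x_t=0,\qquad\sum_{t\in T^0}x_tx_t^\top=2mW^2,\qquad S\preceq2mW^2\preceq4mqI.
\end{equation}
Writing $X=X_D$, we will arrange that
\begin{equation}\label{eq:goal}
|\mpers(X)-\mpers(\phi X)|\ge\sqrt q/25.
\end{equation}
Multiplying $f$ by $\sqrt{\gamma/(4mq)}$ then gives $\lambda_1\le\gamma$ and $\Delta_D\ge\sqrt{\gamma/m}/(50\sqrt3)$. Since $m\le3\max\{1,D/n\}$, the proposition follows.

In the first two cases $f$ is the alternating comb, with $f(kn)=(-1)^k$ and $f=0$ at all other integers. Then $u_{-j}=e_j$ for $0\le j<n$, and $X$ consists of the points $\pm\sqrt{q_j}\,e_j$.

\medskip\noindent\emph{Case 1: $n=2$.}
Take $T=T^0$. The cloud is a rhombus with sides at most $\sqrt{3q}$ and diagonals at least $2\sqrt q$, so $\mpers(X)\ge(2-\sqrt3)\sqrt q$. Its projection lies on a line, so $\mpers(\phi X)=0$.

\medskip\noindent\emph{Case 2: $n\ge3$ and $q_{n-2}=q$.}
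We compare two records that have the same set of windows.

First let $T=T^0\setminus\{1-n\}$. By \eqref{eq:frame},
\[ S=2mW^2-q(1+1/P)\,e_{n-1}e_{n-1}^\top. \]
Its smallest eigenvalue is simple and positive, and the resulting projection $\phi'$ deletes $e_{n-1}$. The projected cloud consists of $0$ and the points $\pm\sqrt{q_j}\,e_j$ with $j\le n-2$. Distinct points have nonpositive inner product, so at every scale each edge not containing $0$ spans a triangle with $0$. Thus $\mpers(\phi'X)=0$.

Next let $T=T^0\setminus\{1-n,2-n\}$, and put $g=e_{n-2}+e_{n-1}$. Now
\[ S=2mW^2-q\big(e_{n-2}e_{n-2}^\top+e_{n-1}e_{n-1}^\top\big)-(q/P)\,gg^\top. \]
The smallest eigenvalue $(2m-1-2/P)q$ is simple and positive, and the resulting projection $\phi''$ deletes $g$. The projected cloud consists of $\pm p$, where $p=\frac{\sqrt q}2(e_{n-2}-e_{n-1})$, and the points $\pm\sqrt{q_j}\,e_j$ with $j\le n-3$. Below the scale $\sqrt{2q}$, every edge joins one of $\pm p$ to one of the other points, so there are no triangles. A $4$-cycle through $\pm p$ and $\pm\sqrt{q_{n-3}}\,e_{n-3}$ appears at the scale $\sqrt{q/2+q_{n-3}}$.

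If $q_{n-3}=q$ or $q\ge4$, this scale is at most $\sqrt{7q/4}$. Then $\mpers(\phi''X)\ge(\sqrt2-\sqrt{7/4})\sqrt q>0.09\sqrt q$. The number $\mpers(X)$ differs by at least $0.045\sqrt q$ from one of $0$ and $\mpers(\phi''X)$, so one of the two records satisfies \eqref{eq:goal}.

Otherwise $q\le3$ and $q_j=q+1$ for all $j\le n-3$. For $\sqrt{2q}\le\epsilon<\sqrt{2q+1}$, the edges of $\VR_\epsilon(X)$ between distinct points form a single $4$-cycle. Hence $\mpers(X)\ge(\sqrt{7/3}-\sqrt2)\sqrt q>0.11\sqrt q$, and the first record satisfies \eqref{eq:goal}.

\medskip\noindent\emph{Case 3: $n\ge3$ and $q_{n-2}=q+1$.}
Take $T=T^0$ and
\[ f(t)=\frac1{n\sin\theta_t},\qquad\theta_t=\frac{\pi(t+1/2)}n. \]
The identity $\sum_{j=0}^{n-1}\csc^2(\theta+\pi j/n)=n^2\csc^2(n\theta)$ gives $\norm{u_t}=1$. For $s\not\equiv t\pmod n$,
\[ \langle u_s,u_t\rangle=\frac{\sum_{j=0}^{n-1}(\cot\theta_{s+j}-\cot\theta_{t+j})}{n^2\sin(\pi(t-s)/n)}=0, \]
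because $\cot$ has period $\pi$. So \eqref{eq:frame} holds, $S=2mW^2$, and $\phi$ deletes $e_{n-1}$.

Call $h_t=f(t+n-1)$ the height of $u_t$. Put $\alpha=f(0)=f(n-1)$ and $\beta=f(1)$. Then
\[ 0<|h_t|\le\alpha,\qquad 2/\pi\le\alpha\le2/3,\qquad 2/(3\pi)\le\beta\le\alpha. \]
For $0<\kappa\le1$, let $L(\kappa)$ be the maximum persistence of the $2n$ points $u_t$ with squared distances $\norm{u_s-u_t}^2-\kappa(h_s-h_t)^2$. By \eqref{eq:fold},
\[ \mpers(X)=\sqrt{q+1}\;L\big(\tfrac1{q+1}\big),\qquad\mpers(\phi X)=\sqrt{q+1}\;L(1). \]

Antipodal pairs have squared distance at least $4-4\alpha^2>2$. All other pairs have squared distance $2-\kappa(h_s-h_t)^2$. At scales $\epsilon\ge\sqrt2$ the complex is therefore a join of $n\ge3$ nonempty complexes, and $H_1=0$. At the scale $\sqrt{2-\kappa\xi^2}$, where $\xi\ge0$, it is the clique complex of the graph $\Gamma_\xi$ of nonantipodal pairs with $|h_s-h_t|\ge\xi$. This graph does not depend on $\kappa$. So each bar corresponds to a pair $2\alpha\ge\xi_1>\xi_2\ge0$ independent of $\kappa$, and has length
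\[ \frac{\kappa(\xi_1^2-\xi_2^2)}{\sqrt{2-\kappa\xi_1^2}+\sqrt{2-\kappa\xi_2^2}}. \]
It follows that $L(\kappa)\le\kappa L(1)$, and hence $\mpers(\phi X)-\mpers(X)\ge\frac12\sqrt{q+1}\,L(1)$.

To bound $L(1)$, choose points $a,a',c$ from three different antipodal pairs, with heights $\alpha,\alpha,\beta$. The hexagon $a,-a',c,-a,a',-c$ lies in $\Gamma_{\alpha+\beta}$. Every edge of $\Gamma_\alpha$ joins heights of opposite signs, so $\Gamma_\alpha$ has no triangles and the hexagon is nonzero in its homology. Thus
\[ L(1)\ge\sqrt{2-\alpha^2}-\sqrt{2-(\alpha+\beta)^2}\ge\frac{2\alpha\beta+\beta^2}{2\sqrt2}>0.11, \]
which proves \eqref{eq:goal}.
\end{proof}

The second construction uses the orthogonality of harmonics over a full period, as in \cite[Section 5]{PH}.

\begin{lemma}[Cosine Sums]\label{lem:cos}
Let $f(t)=\sum_{j=1}^Ja_j\cos(2\pi jt/n)$, where $2J<n$, $a_1\ge\dots\ge a_J\ge0$ and $a_1>0$. Put $R^2=\frac n2\sum_ja_j^2$.
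\begin{enumerate}
\item[(i)] There are orthogonal planes $E_1,\dots,E_J$ whose sum contains every $u_t$. The component of $u_t$ in $E_j$ has squared norm $na_j^2/2$. Moreover $\sum_{t=0}^{n-1}u_t=0$, and $U=\sum_{t=0}^{n-1}u_tu_t^\top$ acts on $E_j$ as the scalar $(na_j/2)^2$.
\item[(ii)] We have $\norm{u_{t+1}-u_t}\le2\pi JR/n$. If $s$ and $t$ have cyclic distance at least $n/3$, then $\norm{u_s-u_t}\ge1.35R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is discrete Fourier orthogonality, with $E_j$ spanned by the sampled cosine and sine of frequency $j$. With $p_j=a_j^2/\sum_ka_k^2$ and $\theta=2\pi(s-t)/n$, the same orthogonality gives
\[ \norm{u_s-u_t}^2=2R^2\Big(1-\sum_jp_j\cos j\theta\Big). \]
The first claim of (ii) follows from $2-2\cos x\le x^2$. For $2\pi/3\le\theta\le4\pi/3$ and every $k$,
\[ \sum_{j=1}^k\cos j\theta=\frac{\sin((k+1/2)\theta)}{2\sin(\theta/2)}-\frac12\le\frac1{\sqrt3}-\frac12<0.08. \]
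Since the $p_j$ are nonincreasing, summation by parts gives $\sum_jp_j\cos j\theta\le0.08p_1\le0.08$. Finally $\sqrt{1.84}>1.35$.
\end{proof}

\begin{proposition}[Discarding a Long Tail]\label{prop:tail}
In the setting of Theorem \ref{thm:lower}, put $\gamma=\mu_{K+1}$ and $\Lambda=\Lambda_D(\mu)$. If $D\Lambda\ge6\cdot10^6K\gamma$, then there are a periodic sequence and an interval $T$ with $\lambda_i\le\mu_i$ for all $i$ and $\Delta_D=\Delta_1\ge\sqrt\Lambda/1700$.
\end{proposition}

\begin{proof}
Since $\Lambda\le\gamma$, we have $D\ge6\cdot10^6K$. Set
\[ n=\lfloor D/10\rfloor,\qquad J=\lfloor n/20\rfloor=\lfloor D/200\rfloor,\qquad H=\lceil K/2\rceil\le J,\qquad m=\lceil3D/n\rceil. \]
Then $q\ge10$. Let $T$ consist of $P=mn$ consecutive integers. We have $3D\le P\le4D$, so $T_D$ contains $n$ consecutive integers.

Write $\nu_i=\min(\mu_i,\gamma)$. Put $b_j=\gamma$ for $j\le H$ and $b_j=\nu_{2j}/100$ for $H<j\le J$. The $b_j$ are nonincreasing, and $\nu_{2j}/100\le b_j\le\nu_{2j}$ because $2H\le K+1$. Since $\nu$ is nonincreasing and $\nu_1=\nu_2$,
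\[ 3\sum_{j\le J}\nu_{2j}\ge\sum_{i\le2J+1}\nu_i\ge(2J+1)\Lambda\ge\frac{D\Lambda}{200}. \]
Hence $B=\sum_jb_j$ satisfies
\begin{equation}\label{eq:B}
B\ge D\Lambda/60000\ge100H\gamma.
\end{equation}
Take the cosine sum of Lemma \ref{lem:cos} with $a_j^2=2b_j/(qmn^2)$. It has period $n$, so $\Delta_D=\Delta_1$. Put $\rho=\sqrt q\,R=\sqrt{B/P}$.

\emph{The spectrum.} We have $\bar x=0$ and $S=mWUW$, and $U$ acts on $E_j$ as $b_j/(2qm)$. Since $qI\preceq W^2\preceq2qI$,
\[ b_j/2\le\lambda_{2j}\le\lambda_{2j-1}\le b_j\qquad(j\le J), \]
and the other eigenvalues vanish. Thus $\lambda_i\le\mu_i$ for all $i$, and $\lambda_K\ge\gamma/2$.

\emph{The loop.} By Lemma \ref{lem:cos}(ii) and \eqref{eq:fold}, consecutive windows are within $\sqrt{1.1}\,(\pi/10)\rho<0.35\rho$ of each other. Windows at cyclic distance at least $n/3$ are at least $1.35\rho$ apart. Lemma \ref{lem:wind} gives $\mpers(X_D)\ge\rho$.

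\emph{The projection.} The matrix $V=(2qm/\gamma)U$ acts on $E_j$ as $b_j/\gamma$. This equals $1$ for $j\le H$ and is at most $1/100$ otherwise. By \eqref{eq:B},
\[ \norm{V^{1/2}u_t}^2\le R^2\Big(\frac{H\gamma}B+\frac1{100}\Big)\le\frac{R^2}{50}. \]
Using $\phi\preceq S/\lambda_K\preceq q^{-1}WVW$ and $\norm{W^2-qI}\le1$, we obtain
\[ \norm{\phi x_t}\le q^{-1/2}\norm{V^{1/2}W^2u_t}\le\rho\Big(\frac1{\sqrt{50}}+\frac1q\Big)\le\frac\rho4. \]
So $\phi X_D$ has diameter at most $\rho/2$, and $\mpers(\phi X_D)\le\rho/2$. Therefore $\Delta_D\ge\rho/(2\sqrt3)$. The claim follows because $\rho^2\ge\Lambda/240000$ by \eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\gamma=\mu_{K+1}$ and $\Lambda=\Lambda_D(\mu)$. If $D\Lambda\ge6\cdot10^6K\gamma$, apply Proposition \ref{prop:tail}. Otherwise, since also $\Lambda\le\gamma$, we have $\Lambda\le6\cdot10^6\gamma\min\{1,(K+1)/D\}$. The sequence of Proposition \ref{prop:one} then has $\lambda_i\le\mu_i$ for all $i$, and it suffices because $150\sqrt{6\cdot10^6}<10^6$.
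\end{proof}

\subsection{Consequences for Eigenvalue and Variance Bounds}

\begin{corollary}[The Best Constant in \eqref{eq:KT}]\label{cor:constant}
Fix $1\le K\le M$ and $1\le D\le M+1$. Let $C$ be the least number such that $\Delta_D\le C(\sum_{i>K}\lambda_i^2)^{1/4}$ for all $f$, $\tau$ and $T$. Then
\[ 10^{-6}\sqrt{\vartheta/2}\le C\le\sqrt{8\vartheta},\qquad\text{where }\vartheta=\min\{1,(K+\sqrt D)/D\}. \]
\end{corollary}

\begin{proof}
Let $E^2=\sum_{i>K}\lambda_i^2$. Then $\Lambda_D(\lambda)\le\lambda_{K+1}\le E$, and the Cauchy--Schwarz inequality gives $D\Lambda_D(\lambda)\le(K+\sqrt D)E$. The upper bound follows from Theorem \ref{thm:upper}.

For the lower bound, apply Theorem \ref{thm:lower} to a sequence $\mu$ of ones followed by zeros. If $K\ge\sqrt D$, take $K+1$ ones. Then $E\le1$ and $\Lambda_D(\mu)\ge\vartheta/2$. If $K<\sqrt D$, take $D$ ones. Then $\Lambda_D(\mu)=1$ and $E\le\sqrt D\le2/\vartheta$.
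\end{proof}

Thus for $D=1$ the constant in \eqref{eq:KT} has the right order. For $D=M+1$ and $K=2$, the number of components used in the algorithm of \cite{KT}, the right order is $M^{-1/4}$.

We next pass from eigenvalues to variances. Let $\eta_k=\frac1P\sum_{i>k}\lambda_i$ be the variance left unexplained by $k$ components, and let $\ell=P/(M+1)$. When the times are spaced by $\tau$, the number $\ell$ counts the reference periods that $T$ covers.

\begin{corollary}[Unexplained Variance]\label{cor:variance}
For $0\le k\le K$,
\[ \Delta_{M+1}\le\sqrt8\,\Big(\frac{K+1}{K-k+1}\,\ell\,\eta_k\Big)^{1/2}. \]
For all such $k$, $K$ and $M$, there is a periodic sequence with $\ell\le6$ and $\eta_k>0$ for which the reverse inequality holds with $1/150$ in place of $\sqrt8$.
\end{corollary}

\begin{proof}
Since $(K-k+1)\lambda_{K+1}\le P\eta_k$,
\[ (M+1)\Lambda_{M+1}(\lambda)\le k\lambda_{K+1}+P\eta_k\le\frac{K+1}{K-k+1}P\eta_k. \]
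Now apply Theorem \ref{thm:upper}. Conversely, the sequence of Proposition \ref{prop:one} with $\gamma=1$ and $D=M+1$ has $\Delta_{M+1}\ge\frac1{150}\sqrt{(K+1)/(M+1)}$ and $0<\ell\eta_k\le(K-k+1)/(M+1)$.
\end{proof}

For $K=k$, a loss of $\sqrt{K+1}$ is therefore unavoidable. For $K=2k\le M$ we get $\Delta_{M+1}\le4\sqrt{\ell\eta_k}$, with no further dependence on $K$, $M$ or $P$.

\section{Synthetic Examples}\label{sec:examples}

All three examples use $\tau=1$ and $D=M+1$.

\begin{example}[A Smooth Pulse Train]
Let $n=M+1\ge100J$, $T=\{1,\dots,3n-1\}$ and $K=2J-1$, and let
\[ f(t)=\sqrt{\frac2{nJ}}\,\sum_{j=1}^J\cos\frac{2\pi jt}n. \]
The reference frequency is the fundamental frequency of $f$. All windows are unit vectors, and $T_D$ contains a full period. By Lemma \ref{lem:cos}(i), on the $2J$-dimensional span of the windows,
\[ S=\frac{3n}{2J}I-\Big(1+\frac1P\Big)x_0x_0^\top. \]
So within this span PCA deletes exactly the direction $x_0$, and it retains more than $1-1/(2J)$ of the variance.

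Lemmas \ref{lem:wind} and \ref{lem:cos} give $\mpers(X_D)\ge1.35-2\pi/100$. The projected cloud lies in the unit ball and contains the origin $\phi x_n$, so its complex is a cone at every scale $\epsilon\ge1$. Hence
\[ \score(f_1|f_2)\ge0.74,\qquad\score_\phi(f_1|f_2)\le1/\sqrt3<0.58. \]
The score drops by at least $0.16$ for every $J$, while the explained variance tends to $100\%$.
\end{example}

\begin{example}[A Large Spectral Gap]
The effect does not require $\lambda_K$ and $\lambda_{K+1}$ to be close. For $M=2K\ge4$, Proposition \ref{prop:one} falls under Case 3 with $q=1$, and gives $\lambda_1=\dots=\lambda_K=2\lambda_{K+1}$. The discarded fraction of the variance is $1/(2K+1)$. The unscaled windows of Case 3 have norm at most $\sqrt2$. Dividing them by $\sqrt2$ gives a cloud in the unit ball whose score increases under PCA by at least $0.055/\sqrt3>0.03$.
\end{example}

\begin{example}[A Long Record]
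The factor $\ell$ in Corollary \ref{cor:variance} cannot be replaced by a function that is $o(\ell)$. Let $n=M+1$ and $K=1$. Let $f$ equal $1$ on $\{0,\dots,M\}$ and $0$ elsewhere, and let $T$ be any interval containing $\{-2n,\dots,2n\}$. The windows form a cycle of length $2n$ on which squared Euclidean distance equals cyclic distance. Lemma \ref{lem:wind} gives $\mpers(X_D)\ge\sqrt{2n/3}-1\ge0.1\sqrt n$, while a projection to a line has no loop. Also $P\eta_1\le\sum_t\norm{x_t}^2=n^2$. Hence $\Delta_D\ge0.05\sqrt{\ell\eta_1}$ for arbitrarily large $\ell$.
\end{example}

\section{Discussion and Future Work}\label{sec:discussion}

The clipped mean of the eigenvalues determines the order of the worst-case effect of PCA on the conditional periodicity score. It is computed from quantities that PCA already returns. Corollary \ref{cor:variance} also gives a practical rule. One finds $k\le M/2$ for which $\ell\eta_k$ is small, keeps $2k$ components, and omits one window length at each end of the record when computing the score.

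Several questions remain. We have not tried to optimize the constants, and the gap between $10^{-6}$ and $\sqrt8$ is large. Theorem \ref{thm:lower} prescribes upper bounds on the eigenvalues, and the worst case for an exactly prescribed spectrum could be smaller. Our lower bounds concern the conditional score, and we prove only the upper bound for the bi-conditional score. Finally, like \eqref{eq:KT}, our results concern the projection itself. The algorithm of \cite{KT} also normalizes the projected points, and the effect of that step needs a separate analysis.

\end{document}
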